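# Monotone Density Estimation in Total Variation: A Factor of Two in Risk and a Factor of Four in Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner is *monotone* if its expected error never increases with the sample size. Every classifier can be made monotone at vanishing cost, and it has been left open which other losses share this property. We settle the question for density estimation in total variation. No universally consistent estimator is monotone, even eventually: on some continuous density, its expected error nearly doubles infinitely often. The factor of two is sharp, and a black-box transformation attains it. We then determine exactly when monotonicity is compatible with optimal rates. For $r\le s$, an estimator can be monotone on densities of smoothness $r$ and rate-optimal at every smoothness in $[s,S]$ if and only if $S\le 2\max\{s,2r\}$. Beyond this frontier, the best factor jumps from one to two. When $r=s$, the attainable window is $[s,4s]$, compared with the classical window $[s,2s]$ for adaptive confidence balls.

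## 1. Introduction

Decisions about collecting data usually assume that a larger sample will not make a learner worse. Standard methods, including empirical risk minimization, can violate this assumption (Loog et al. 2019). Devroye et al. (1996) asked whether any universally consistent classifier satisfies it, and Viering et al. (2019) raised the question for general learning problems, including density estimation. For classification the answer is yes. Pestov (2022) constructed such a classifier, and Bousquet et al. (2022) showed that every classifier can be made monotone, leaving other losses open.

However, these constructions use fresh data to compare the errors of two hypotheses. This is impossible in total variation, the standard loss of distribution learning. The distance from an estimate to the truth depends on structure at arbitrarily fine scales, which no finite sample reveals. A refinement can therefore match every visible feature of the data and still increase the error. To our knowledge, it was not known whether a consistent estimator can avoid such refinements.

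We show that it cannot. Call a later increase in expected error a *rebound*. Consistency forces an estimator to follow structure once it becomes visible, and we hide a second, finer layer that makes doing so harmful. This forces rebounds by a factor approaching two. We also show that any estimator can be modified so that no rebound exceeds two.

Next, we ask how much smoothness restores exact monotonicity. If the smoothness is known, an estimator can carry a deliberate handicap as large as its worst-case error and remove it gradually. An estimator that adapts to unknown smoothness cannot afford this handicap. We find the exact frontier between the range of adaptation and the class on which monotonicity holds.

Our estimator reaches the frontier by accepting two kinds of refinement. A *prepaid* refinement is one that was detected early enough to hold a handicap against it. A *certified* refinement is one whose benefit passes a statistical test. Each kind covers a factor of two in smoothness, and together they cover a factor of four.

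### 1.1. Related Work

**Monotone learning.** Mhammedi (2021) obtains monotonicity with high probability for bounded losses. Bousquet et al. (2022) obtain it in expectation for classification by adding noise and withdrawing it as the sample grows. Our handicap is their idea. Sellke and Yin (2025) prove monotonicity of maximum likelihood in certain well-specified parametric families under Kullback–Leibler loss. Averages are monotone under convex losses (Marshall and Proschan 1965), which covers histograms with fixed bins but not consistent ones. The general transformations in this literature concern risks that average a per-example loss, and total variation is not of this form.

**Density estimation.** Universally $L^1$-consistent estimators are classical (Devroye and Györfi 1985), and unbiased ones do not exist (Rosenblatt 1956). For competing with a given finite list of densities, the optimal approximation factor is two. The lower bound is due to Chan et al. (2014), who also use sparse hidden perturbations. The upper bound is due to Bousquet et al. (2019), and we use it in Section 3.2. That lower bound does not by itself rule out monotonicity, because an estimator chooses its own earlier outputs and may handicap them.

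**Adaptation and inference.** Estimators can adapt to unknown smoothness by thresholding frequency blocks (Kerkyacharian et al. 1996). In contrast, $L^2$ confidence balls that are valid at smoothness $s$ adapt only up to $2s$ (Cai and Low 2006, Robins and van der Vaart 2006, Bull and Nickl 2013). We use two tools behind these results: the mixture method of Ingster (1987) and the estimation of quadratic functionals (Bickel and Ritov 1988).

### 1.2. Contributions

We make three contributions. (1) We prove that no universally consistent density estimator is monotone, and that the optimal rebound factor is exactly two. (2) We characterize the classes of positive densities that can be learned by an estimator that is monotone on every density. (3) We determine the frontier between monotonicity and adaptation, including its boundary. The main conclusions are as follows.

- **Rebounds are typical.** They occur infinitely often on a comeagre set of continuous densities with values in $[3/4,5/4]$.
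- **Unrestricted monotonicity requires unbiasedness.** It is achievable exactly when averaging an unbiased estimator achieves it.
- **The frontier is abrupt.** The optimal factor is one on one side and two on the other.

## 2. General Framework

We first define the problem (Section 2.1) and then give the construction behind our rebound lower bounds (Section 2.2). Section 3 makes no smoothness assumptions, Section 4 treats smooth densities, and Section 5 constructs the estimator. Proofs not given in the text are in Appendix A.

### 2.1. Problem Formulation

Let $\mathcal D$ be the set of densities on the circle $[0,1)$. An *estimator* is a sequence of possibly randomized maps $\hat g_n$ from $n$ i.i.d. observations to $\mathcal D$. Its risk, which is twice the expected total variation distance, is
$$R_n(f)=\mathbb E_f\|\hat g_n-f\|_1 .$$
The estimator is *consistent* at $f$ if $R_n(f)\to0$. Since $|R_n(f)-R_n(f')|\le(n+1)\|f-f'\|_1$, each $R_n$ is continuous.

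**Definition 1.** For $c\ge1$, an estimator is *$c$-monotone* on $\mathcal G\subseteq\mathcal D$ if $R_m(f)\le cR_n(f)$ for all $m>n\ge1$ and all $f\in\mathcal G$. It is *monotone* if this holds with $c=1$.

For $j\ge0$, *block $j$* is the span of $\sqrt2\cos(2\pi\ell x)$ and $\sqrt2\sin(2\pi\ell x)$ for $2^j\le\ell<2^{j+1}$. Let $\Delta_j$ be the $L^2$ projection onto it. For $t\ge0$, define the Besov ball
$$\mathcal F_t=\left\{f\in\mathcal D:\ \tfrac34\le f\le\tfrac54,\ \ \|\Delta_jf\|_2\le2^{-jt}\text{ for all }j\ge0\right\}.$$
These classes shrink as $t$ grows, and $\mathcal F_0$ imposes no smoothness. For $t>0$, the minimax rate is the usual $n^{-t/(2t+1)}$.

**Definition 2.** An estimator is *$[s,S]$-adaptive* if, for each $t\in[s,S]$, we have $\sup_{f\in\mathcal F_t}R_n(f)=O(n^{-t/(2t+1)})$. The implied constant may depend on $t$.

Our estimators handicap themselves by occasionally returning a *decoy*, which is $2\cdot\mathbf 1_{[0,1/2)}$ or $2\cdot\mathbf 1_{[1/2,1)}$ with equal probability. These two densities are at distance $2$, so the decoy has risk $\omega(f)\in[1,2]$. Direct integration gives $\omega(f)=1$ whenever $f\le2$.

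### 2.2. Two-Scale Perturbation Framework

An estimator that is accurate at $g$ stays close to $g$ under a sufficiently oscillatory random perturbation.

**Proposition 1.** *Let $g\ge\frac12$ be a density, let $0<a\le\frac12$, and let $I_1,\dots,I_M$ partition the circle into sets of measure $1/M$. Let $h$ be a random function, with finitely many realizations, whose restrictions to the $I_i$ are independent. Suppose that $|h|\le a$, that $\mathbb Eh(x)=0$ for all $x$, and that $\int_{I_i}h=0$ for all $i$. If $n^2a^4\le M$, then for every estimator and every integer $q\ge2$,*
$$\mathbb E_h\,\mathbb E_{g+h}\|\hat g_n-g\|_1\le K_q\,R_n(g)^{1-1/q},$$
*where $K_q$ depends only on $q$.*

We apply this at two scales. Fix $p\in(0,\frac19)$ and a $C^\infty$ function $\phi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals $1$ on a set of measure at least $1-p$. For $0\le i<M$, let
$$\phi_{M,i}(x)=\phi(2Mx-i)-\phi(2Mx-M-i).$$
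This function is supported on $I_{M,i}$, the union of $[\frac i{2M},\frac{i+1}{2M})$ and its translate by $\frac12$.

Let $N$ be a multiple of $M$. Draw uniform signs $\xi_i$ and Bernoulli$(p)$ variables $\zeta_l$, all independent. For $g\in\mathcal F_0$ and $0<a\le\frac14$, set
$$w=\sum_{i<M}\xi_i\phi_{M,i},\qquad y=\sum_{l<N}(\zeta_l-p)|\phi_{N,l}|,\qquad \mu=g+apw,\qquad f=\mu+awy. \tag{1}$$
We have $w(x+\frac12)=-w(x)$, $y(x+\frac12)=y(x)$, and $0\le p+y\le1$. Hence $\mu$ and $f$ are densities within $a$ of $g$ in the supremum norm.

**Proposition 2.** *Suppose that $n^2a^4\le M$ and $m^2a^4\le N$, and that for some integer $q\ge2$,*
$$K_qR_n(g)^{1-1/q}\le ap^2\qquad\text{and}\qquad K_q\max_\xi R_m(\mu)^{1-1/q}\le ap^2. \tag{2}$$
*Then some realization $f$ of (1) satisfies $R_m(f)>(2-9p)R_n(f)$.*

Intuitively, $f$ departs from $g$ by $a$ on a sparse set of measure about $p$, while $\mu$ spreads that departure evenly. The estimator reports approximately $g$ at size $n$ and approximately $\mu$ at size $m$. This move barely reduces the error on the sparse set, and it creates an equal amount of error elsewhere.

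## 3. Unrestricted Density Setting

We show that rebounds are unavoidable (Section 3.1) and that they can be capped (Section 3.2). We then discuss when they can be eliminated on all densities (Section 3.3).

### 3.1. Unavoidable Rebounds

Let $\mathcal C$ be the set of continuous members of $\mathcal F_0$, which is complete in the supremum norm.

**Theorem 1.** *Suppose that an estimator is consistent at every $C^\infty$ density in $\mathcal F_0$. Then a comeagre, and hence dense, set of $f\in\mathcal C$ has the following property. For every $c<2$, there are arbitrarily large $n$ and $m>n$ with $R_m(f)>cR_n(f)$.*

*Proof.* For $i\ge10$, let $O_i$ be the set of $f\in\mathcal C$ with $R_m(f)>(2-9/i)R_n(f)$ for some $m>n\ge i$. This set is open, so by Baire's theorem it suffices to show that it is dense.

Smoothing and mixing with the uniform density shows that $C^\infty$ densities with values in $(\frac34,\frac54)$ are dense in $\mathcal C$. Fix such a density $g$ and any $a>0$ with $\frac34+a\le g\le\frac54-a$. Take $p=1/i$ and $q=2$.

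Choose $n\ge i$ satisfying the first part of (2), and then choose $M\ge n^2a^4$. The finitely many densities $\mu$ are smooth members of $\mathcal F_0$, so some $m>n$ satisfies the second part of (2). Finally, choose a multiple $N\ge m^2a^4$ of $M$. Proposition 2 gives an $f\in O_i$ within $a$ of $g$. ∎

### 3.2. Capping the Rebound

Fix a countable $L^1$-dense set $\mathcal Q\subset\mathcal D$. The next result is a version of the theorem of Bousquet et al. (2019). We include their minimax argument for completeness.

**Proposition 3.** *Given $g_1,\dots,g_K\in\mathcal Q$ and $n$ observations from any $f\in\mathcal D$, one can select $\hat g\in\mathcal Q$ such that, for an absolute constant $C$,*
$$\mathbb E\|\hat g-f\|_1\le2\min_i\|g_i-f\|_1+C\sqrt{K\log(2n)/n}.$$

We apply it with all earlier outputs on the list, so that the factor of two never compounds. Decoys absorb the additive term.

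**Theorem 2.** *Any estimator with risk $R$ can be transformed into an estimator that is $2$-monotone on $\mathcal D$ and whose risk satisfies*
$$\tilde R_n(f)\le2R_{n'}(f)+C\,\frac{\log n}{\sqrt n}\qquad\text{for all }f\in\mathcal D,\ n\ge8.$$
*Here $C$ is absolute, and $n'\in[n/11,n]$ depends only on $n$.*

Applying Theorem 2 to a universally consistent histogram shows that the factor in Theorem 1 is optimal.

### 3.3. Discussion

Theorem 1 leaves open whether a smaller target class can be learned while remaining monotone on every density. This is possible only through unbiasedness.

**Theorem 3.** *Let $\mathcal G$ be a class of almost everywhere positive densities, and let $n_0\ge1$. The following are equivalent.*

1. *Some estimator is consistent on $\mathcal G$ and satisfies $R_{n+1}(f)\le R_n(f)$ for all $n\ge n_0$ and all $f\in\mathcal D$.*
2. *Some density-valued statistic $G$ of $n_0$ observations satisfies $\mathbb E_gG=g$ for all $g\in\mathcal G$.*

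No class $\mathcal F_t$ satisfies the second condition. To see this, take $g=1+\theta\cos(2\pi\ell x)$ with $|\theta|$ small, and compare the terms linear in $\theta$. This gives
$$\cos(2\pi\ell\,\cdot)=\sum_{i\le n_0}\mathbb E_1[G\cos(2\pi\ell X_i)].$$
The left side has $L^1$ norm $2/\pi$. The right side tends to $0$ in $L^1$ as $\ell\to\infty$, by the Riemann–Lebesgue lemma for Bochner integrals. Thus, to learn smooth densities monotonically, we must restrict the class on which monotonicity is required.

## 4. Smooth Density Setting

We now require monotonicity on $\mathcal F_r$ and optimal rates over $[s,S]$. We state the frontier (Section 4.1) and explain its shape (Section 4.2).

### 4.1. The Monotonicity–Adaptation Frontier

**Theorem 4.** *Let $0\le r\le s\le S<\infty$ with $s>0$. The smallest $c$ for which some $[s,S]$-adaptive estimator is $c$-monotone on $\mathcal F_r$ is*
$$c^*=\begin{cases}1&\text{if }S\le2\max\{s,2r\},\\ 2&\text{if }S>2\max\{s,2r\}.\end{cases}$$
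*In the second case, every $c<2$ is violated at arbitrarily large sample sizes.*

For $r=s$, monotone adaptation is possible exactly when $S\le4s$. For $r=0$, it is possible exactly when $S\le2s$.

### 4.2. Structure of the Frontier

The following account is informal. Consider a feature of size $a$ that oscillates as quickly as smoothness $t$ allows. It becomes detectable after about $a^{-2-1/(2t)}$ observations, and an adaptive estimator must learn it after about $a^{-2-1/t}$. Thus detection at smoothness $t$ costs as much as estimation at smoothness $2t$. There are two safe ways to learn the feature.

- **Prepayment.** Optimality at smoothness $S$ permits a handicap of size $a$ until about $a^{-2-1/S}$ observations. If $S\le2t$, the feature is detected by then, so the estimator can keep the handicap until it learns the feature.
- **Certification.** If $t<2r$, then every feature of comparable size in $\mathcal F_r$ is detectable before this one must be learned. The estimator can therefore check whether the refinement helps.

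When $2r<t<S/2$, both methods fail and Proposition 2 applies. Such a $t$ exists in $[s,S]$ exactly when $S>2\max\{s,2r\}$.

## 5. A Monotone Estimation Pipeline

Fix $r\ge0$ and $u>0$ with $u\ge2r$. Theorem 4 uses $u=\max\{s,2r\}$. The estimator works in stages, and stage $k$ uses $5n$ fresh observations, where $n=4^k$.

### 5.1. Estimating the Cost of Future Refinements

For the true density $f$ and a resolution $J\ge0$, write
$$b_j=\|\Delta_jf\|_2,\qquad f_J=1+\sum_{j<J}\Delta_jf,\qquad V(J)=\sum_{j\ge J}\min\{b_j,2^{-ju}\}.$$
The quantity $V(J)$ measures the refinements beyond $J$ that the estimator will prepay. For a constant $c_0$, define
$$\varepsilon_k=n^{-\frac{2u}{4u+1}},\qquad \tau_k=k\,n^{-\frac{2r}{4r+1}},\qquad \nu_k(J)=\sqrt{2^J/n},$$
$$e_j=c_0\sqrt{(2^j+k)/n},\qquad \sigma_k(J)=3c_0\nu_k(J)+\varepsilon_k .$$

**Proposition 4.** *There are an absolute constant $c_0\ge1$ and constants $C_1,k_1$, depending only on $r$ and $u$, such that the following hold for $k\ge k_1$ and $f\in\mathcal F_r$.*

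*(a) From $3n$ observations one can compute functions $\hat\Delta_j$ for $0\le j<2k$ and, if $u=2r$, numbers $\hat Q(J)\ge0$ for $1\le J\le2k$. On an event $E_k$ of probability at least $1-1/n$, they all satisfy*
$$\|\hat\Delta_j-\Delta_jf\|_2\le e_j,\qquad \big|\hat Q(J)-\|f-f_J\|_2\big|\le\tau_k .$$

*(b) From $2n$ further observations one can compute $\hat V(J)\in[0,\sum_{j\ge J}2^{-ju}]$ with $\mathbb E|\hat V(J)-V(J)|\le C_1\varepsilon_k$ for every $J$.*

*(c) For $J\le2k$, we have $\sum_{j<J}e_j\le\sigma_k(J)$.*

Part (b) makes prepayment affordable: it estimates the cost of refinements of smoothness $u$ at the minimax rate for smoothness $2u$.

### 5.2. Selecting a Resolution

Let $\hat f_J=1+\sum_{j<J}\hat\Delta_j$. Let $\Pi$ be the $L^2$ projection onto the closed convex set $\mathcal F_0$, so that
$$\|\Pi h-\Pi h'\|_1\le\|h-h'\|_2. \tag{3}$$
Set $C_2=2+200C_1$, $\theta=4^{-2u/(4u+1)}$, and $C_3=4(C_2+1)/(1-\theta)$. Choose $J_{\rm init}$ with $200\sum_{j\ge J_{\rm init}}2^{-ju}\le\frac16$. Then choose $k_0\ge k_1$ such that, for all $k\ge k_0$,
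$$18c_0/\sqrt k\le\tfrac16,\qquad C_3\varepsilon_k\le\tfrac16,\qquad 2^{J_{\rm init}}\le4^k/k .$$
Start from $J_{k_0-1}=J_{\rm init}$. Stage $k\ge k_0$ has three steps, in which $J=J_{k-1}$.

1. **Propose.** Let $J'=1+\max\{j:2^{j+1}\le n/k,\ \|\hat\Delta_j\|_2>2e_j\}$, or $J'=0$ if there is no such $j$.

2. **Test.** Set $J_k=J'$ if $J'>J$ and either test below passes. Otherwise set $J_k=J$.
   - *Prepaid test:* $\|\hat\Delta_j\|_2\le2^{-ju}+e_j$ for all $j<J'$.
   - *Certified test* (used only if $u=2r$): $\hat\delta+\hat v\ge21z$, where
$$\hat\delta=\|\Pi\hat f_{J'}-\Pi\hat f_J\|_1,\qquad \hat v=\sum_{J\le j<J'}\min\{\|\hat\Delta_j\|_2,2^{-ju}\},\qquad z=\hat Q(J')+\tau_k+\sigma_k(J').$$

3. **Output.** Return the decoy with probability
$$\hat\eta_k=200\hat V(J_k)+18c_0\nu_k(J_k)+C_3\varepsilon_k,$$
and return $\Pi\hat f_{J_k}$ otherwise.

We always have $2^{J_k}\le4^k/k$, so $\hat\eta_k\le\frac12$. At any sample size, the estimator returns the output of its last completed stage, or the decoy if no stage is complete.

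**Proposition 5.** *This estimator is monotone on $\mathcal F_r$.*

**Proposition 6.** *This estimator attains the minimax rate on $\mathcal F_t$ for every $t\in[u,2u]$. If $u=2r$, it also does so for every $t\in[r,u)$. The estimator that simply returns the proposal $\Pi\hat f_{J'}$ attains the minimax rate for every $t>0$.*

## 6. Conclusion

The monotonization theorem for classifiers does not extend to density estimation in total variation. Universal consistency forces the expected error to nearly double on some densities, and this factor is exact. Smoothness restores monotonicity at optimal rates precisely when $S\le2\max\{s,2r\}$.

Several questions remain. Our lower bounds allow randomization and our upper bounds use it, so the frontier for deterministic estimators is open. Theorem 4 concerns univariate balls of fixed radius, and it allows the rate constants to depend on the smoothness. We have not treated unknown radii or other metrics, such as Hellinger distance.

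## Appendix A. Proofs

**Proof of Proposition 1.** We bound the moments of the likelihood ratio
$$L=\mathbb E_h\prod_{i\le n}\Big(1+\frac{h(X_i)}{g(X_i)}\Big).$$
Let $h_1,\dots,h_q$ be independent copies of $h$. Then
$$\mathbb E_gL^q=\mathbb E\Big(1+\sum_{i\le M}Y_i\Big)^n,\qquad Y_i=\int_{I_i}g\Big(\prod_{l\le q}\big(1+h_l/g\big)-1\Big).$$
The $Y_i$ are independent with mean zero, and $1+\sum_iY_i\ge0$.

Expand the product defining $Y_i$. Terms with one factor $h_l$ integrate to zero. Every remaining integrand is at most $2a^2$ in absolute value, because $|h_l|/g\le2a\le1$. Hence $|Y_i|\le2^{q+1}a^2/M$, and Hoeffding's lemma gives
$$\mathbb E_gL^q\le\mathbb E\,e^{n\sum_iY_i}\le\exp(2\cdot4^qn^2a^4/M)\le\exp(2\cdot4^q).$$
Let $Z=\|\hat g_n-g\|_1\in[0,2]$. The quantity to be bounded is $\mathbb E_g[LZ]$. By Hölder's inequality, it is at most $(2\,\mathbb E_gL^q)^{1/q}(\mathbb E_gZ)^{1-1/q}$. ∎

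**Proof of Proposition 2.** The perturbation $f-g=aw(p+y)$ satisfies the hypotheses of Proposition 1 on the partition $\{I_{M,i}\}$. Independence holds because $\{I_{N,l}\}$ refines this partition, and the integrals vanish by antisymmetry. Conditionally on $\xi$, the perturbation $f-\mu=awy$ satisfies the same hypotheses on $\{I_{N,l}\}$, with base density $\mu\ge\frac12$.

Since $p+y\ge0$ and $\mathbb Ey=0$, we have $\mathbb E\|f-g\|_1\le ap$. Both $|w|$ and $\sum_l|\phi_{N,l}|$ equal $1$ on a common set of measure at least $1-2p$, so
$$\mathbb E\|f-\mu\|_1\ge2ap(1-p)(1-2p)\ge ap(2-6p).$$
The triangle inequality, Proposition 1, and (2) now give
$$\mathbb ER_n(f)\le ap(1+p),\qquad \mathbb ER_m(f)\ge ap(2-7p).$$
Because $(2-9p)(1+p)<2-7p$, the difference $R_m(f)-(2-9p)R_n(f)$ has positive mean. ∎

**Proof of Proposition 3.** For $\pi$ in the probability simplex on $\{1,\dots,K\}$, let $\Gamma(\pi)=\inf_{g\in\mathcal D}\sum_i\pi_i\|g-g_i\|_1$. The unit ball of $L^\infty$ is weak-* compact, so Sion's minimax theorem gives functions $\chi_i^\pi$ with $|\chi_i^\pi|\le1$ and
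$$\sum_i\pi_i\int\chi_i^\pi(g-g_i)\ge\Gamma(\pi)\qquad\text{for all }g\in\mathcal D.$$
Take a $1/n$-net $\mathcal N$ of the simplex in $\ell_1$, of size at most $(3n)^K$. Writing $P_n$ for the sample average, set
$$z_i=\max_{\pi\in\mathcal N}\Big(P_n\chi_i^\pi-\int\chi_i^\pi g_i\Big),\qquad d=\max_{\pi\in\mathcal N,\,i}\Big|P_n\chi_i^\pi-\int\chi_i^\pi f\Big|.$$
Then $z_i\le\|f-g_i\|_1+d$ for every $i$, and $\sum_i\pi_iz_i\ge\Gamma(\pi)-d$ for every $\pi\in\mathcal N$. The map $\pi\mapsto\Gamma(\pi)-\sum_i\pi_iz_i$ is $4$-Lipschitz in $\ell_1$. A second application of the minimax theorem gives
$$\inf_{g\in\mathcal D}\max_i\big(\|g-g_i\|_1-z_i\big)=\max_\pi\Big(\Gamma(\pi)-\sum_i\pi_iz_i\Big)\le d+\frac4n .$$
Let $\hat g$ be the first element of $\mathcal Q$ that comes within $1/n$ of this infimum. For every $i$, we get $\|\hat g-f\|_1\le2\|g_i-f\|_1+2d+5/n$. Finally, the sub-Gaussian maximal inequality gives $\mathbb Ed\le\sqrt{2\log(2K(3n)^K)/n}$. ∎

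**Proof of Theorem 2.** Stage $k\ge1$ uses two fresh samples of size $4^k$. Run the given estimator on the first sample, and round its output to an element of $\mathcal Q$ within distance $4^{-k}$. Apply Proposition 3 to the second sample, with a list consisting of this element and the earlier selections $g_1,\dots,g_{k-1}$. Call the result $g_k$, and let $\beta_k=\mathbb E\|g_k-f\|_1$.

For an absolute constant $C'$ and $\delta_k=C'k2^{-k}$, we have
$$\beta_k\le2R_{4^k}(f)+\delta_k,\qquad \beta_l\le2\beta_k+\delta_l\quad(l>k).$$
Stage $k$ outputs the decoy with probability $\eta_k=\min\{1,\delta_k\}$ and outputs $g_k$ otherwise. Its risk is $\rho_k=(1-\eta_k)\beta_k+\eta_k\omega(f)$. The estimator uses its last completed stage, or the decoy if there is none.

No risk exceeds $2$, so a risk of at least $1$ can never more than double. This covers the initial decoy and every stage with $\eta_k=1$ or $\beta_k\ge1$. For any other stage $k$ and any $l>k$, we have $\eta_l=\delta_l\le\eta_k$, and
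$$2\rho_k-\rho_l\ge-2\beta_k(\eta_k-\eta_l)+(2\eta_k-\eta_l)\omega(f)-\eta_l\ge0,$$
using $\beta_k<1\le\omega(f)$. This proves $2$-monotonicity.

If $k$ is the last stage completed with $n$ observations, then $n/11\le4^k\le n$ and $\rho_k\le2R_{4^k}(f)+3\delta_k$. ∎

**Proof of Theorem 3.** Assume the first condition. We will show that the mean of the estimator does not depend on $n\ge n_0$.

Fix $g\in\mathcal G$, a set $B$ of measure strictly between $0$ and $1$, and integers $N,P\ge1$. Split each of $B$ and $B^c$ into $N$ pieces of equal $g$-mass. Split each piece of $B$ into $P$ subpieces of equal $g$-mass, and each piece of $B^c$ into $P^2$ such subpieces. Independently choose one subpiece of each piece, uniformly at random. Let $f$ equal $Pg$ on the chosen subpieces of $B$, equal $P^2g$ on those of $B^c$, and vanish elsewhere. Then $f$ and $g$ give every piece the same mass, which is at most $1/N$.

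Draw $f$, and then draw $n$ observations from it. Except with probability at most $n^2/N$, they fall in distinct pieces. On that event the sample has the same law as under $g$, and the choices in unvisited pieces remain uniform and independent of the sample. On an unvisited piece, the conditional mean of $\min\{f,\hat g_n\}$ is therefore $\min\{g,\hat g_n/P\}$ in $B$ and $\min\{g,\hat g_n/P^2\}$ in $B^c$. The visited pieces have total mass at most $n/N$. Thus
$$\lim_{N\to\infty}\mathbb E\int\min\{f,\hat g_n\}=\mathbb E_g\Big[\int_B\min\{g,\hat g_n/P\}+\int_{B^c}\min\{g,\hat g_n/P^2\}\Big].$$
Since $\|f-\hat g_n\|_1=2-2\int\min\{f,\hat g_n\}$, this limit is nondecreasing in $n\ge n_0$.

Multiply by $P$ and let $P\to\infty$. Because $g>0$ almost everywhere, we find that $\mathbb E_g\int_B\hat g_n$ is nondecreasing. The same holds for $B^c$, so this quantity is constant, and by consistency it equals $\int_Bg$. Hence $G=\hat g_{n_0}$ is unbiased.

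Conversely, assume the second condition, and average out any internal randomness of $G$. Let $\hat g_n$ be the average of $G$ over all ordered $n_0$-tuples of distinct sample indices. Then $\hat g_{n+1}$ is the average of the $n+1$ leave-one-out copies of $\hat g_n$, so convexity gives $R_{n+1}(f)\le R_n(f)$ for every $f$. Also, $\hat g_n$ is an average, over orderings of the sample, of means of $\lfloor n/n_0\rfloor$ independent copies of $G$. Convexity and the law of large numbers in the separable space $L^1$ give consistency on $\mathcal G$. ∎

**Proof of Proposition 4.** *Blocks.* Let $\hat\Delta_j$ have the empirical Fourier coefficients of $n$ observations. We use Talagrand's inequality in the following form (Talagrand 1996, Bousquet 2002). Let $Z=\sup_\chi|P_n\chi|$ over a countable class of mean-zero functions with variance at most $v$ and $|\chi|\le b$. Then, for an absolute constant $C$ and with probability at least $1-e^{-x}$,
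$$Z\le2\,\mathbb EZ+C\big(\sqrt{vx/n}+bx/n\big).$$
Apply this to the centered versions of a countable dense subset of the unit ball of block $j$, so that $Z=\|\hat\Delta_j-\Delta_jf\|_2$. The squares of the basis functions in this block sum to $2^{j+1}$ at every point. Hence $\mathbb EZ\le\sqrt{2^{j+1}/n}$, and we may take $v=\frac54$ and $b=2\sqrt{2^{j+1}}$.

Take $x=4k$ and use $k\le\sqrt n$. This gives $Z\le e_j$ for an absolute $c_0$. The total failure probability over $j<2k$ is at most $2ke^{-4k}\le1/(2n)$.

*Norms.* Let $\gamma$ be the coefficient vector of $f$ on any $D$ nonconstant basis functions. Let $T$ be the inner product of two independent empirical versions of $\gamma$, each based on $m$ observations. The covariance matrix $\Sigma$ of these basis functions satisfies $\Sigma\preceq\frac54I$. With $\kappa=D^{1/4}/\sqrt m$, we have $\mathbb ET=|\gamma|^2$ and
$$\operatorname{Var}T=\frac{2\gamma^\top\Sigma\gamma}m+\frac{\operatorname{tr}\Sigma^2}{m^2}\le4\kappa^2(|\gamma|+\kappa)^2 .$$
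The error $\big|\sqrt{T_+}-|\gamma|\big|$ is at most $\big|T-|\gamma|^2\big|/|\gamma|$, and also at most $\big|T-|\gamma|^2\big|^{1/2}$. Using the first bound when $|\gamma|\ge\kappa$ and the second otherwise gives
$$\mathbb E\big|\sqrt{T_+}-|\gamma|\big|\le4D^{1/4}/\sqrt m. \tag{4}$$

*Part (a).* Suppose that $u=2r$, and let $\bar J$ be the least integer with $2^{\bar J}\ge n^{2/(4r+1)}$. Then $\|f-f_{\bar J}\|_2=O(n^{-2r/(4r+1)})$. For $J\ge\bar J$, set $\hat Q(J)=0$. For $J<\bar J$, let $\hat Q(J)$ be the median of $32k+1$ independent estimates (4) of $\|f_{\bar J}-f_J\|_2$, each with $m=\lfloor n/(32k+1)\rfloor$.

By Markov's inequality, each estimate has error $O(\sqrt k\,n^{-2r/(4r+1)})$ with probability at least $\frac34$. By Hoeffding's inequality, the median has this accuracy except with probability $e^{-4k}$. For large $k$, its total error is then at most $\tau_k$. A union bound over $J$ costs at most $1/(2n)$.

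*Part (b).* Let $\hat b_j$ be the estimate (4) of $b_j$ with $m=n$, and set $\hat V(J)=\sum_{J\le j\le4k}\min\{\hat b_j,2^{-ju}\}$. Then
$$\mathbb E|\hat V(J)-V(J)|\le\sum_{j\ge0}\min\{5\cdot2^{j/4}n^{-1/2},\,2^{-ju}\}+\sum_{j>4k}2^{-ju}=O(\varepsilon_k),$$
where we split the first sum at $2^j=n^{2/(4u+1)}$.

*Part (c).* We have $\sum_{j<J}e_j\le3c_0\nu_k(J)+2c_0k^{3/2}/\sqrt n$, and the last term is at most $\varepsilon_k$ for large $k$. ∎

**Proof of Proposition 5.** Fix $f\in\mathcal F_r$, and let $\rho_k$ be the risk of stage $k$. We will compare $\rho_k$ with a potential and show that the potential decreases.

Let $G(\lambda,\eta)=(1-\eta)\lambda+\eta$. Since $\omega(f)=1$,
$$\rho_k=\mathbb E\,G\big(\|f-\Pi\hat f_{J_k}\|_1,\ \hat\eta_k\big)\le1 .$$
Thus no stage is worse than the initial decoy, and it suffices to prove that $\rho_k\le\rho_{k-1}$ for $k>k_0$. Define
$$\lambda_J=\|f-\Pi f_J\|_1,\qquad \eta_k(J)=200V(J)+18c_0\nu_k(J)+C_3\varepsilon_k,\qquad \Phi_k(J)=G(\lambda_J,\eta_k(J)).$$
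Both $\lambda_J$ and $\eta_k(J)$ lie in $[0,\frac12]$ at every resolution that can occur by stage $k$.

*Step 1: the potential approximates the risk.* On $E_k$, we have $\|\hat f_J-f_J\|_2\le\sigma_k(J)$ for all $J\le2k$. The statistics $\hat V$ are independent of $J_k$, and $G$ is $1$-Lipschitz in each argument. Therefore (3) gives
$$|\rho_k-\mathbb E\Phi_k(J_k)|\le\mathbb E\sigma_k(J_k)+\tfrac1n+200C_1\varepsilon_k\le3c_0\,\mathbb E\nu_k(J_k)+C_2\varepsilon_k. \tag{5}$$

*Step 2: the potential falls at a fixed resolution.* Since $\nu_{k-1}=2\nu_k$, $\varepsilon_k=\theta\varepsilon_{k-1}$, and $1-\lambda_J\ge\frac12$,
$$\Phi_{k-1}(J)-\Phi_k(J)\ge9c_0\nu_k(J)+2(C_2+1)\varepsilon_{k-1}. \tag{6}$$

*Step 3: accepted refinements are safe.* We claim that, on $E_k$,
$$\Phi_k(J_k)+3c_0\nu_k(J_k)\le\Phi_k(J_{k-1})+3c_0\nu_k(J_{k-1}). \tag{7}$$
Only an accepted move from $J$ to $J'>J$ needs proof. We have the identity
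$$G(\lambda',\eta')-G(\lambda,\eta)=(1-\eta)(\lambda'-\lambda)+(1-\lambda')(\eta'-\eta).$$
Let $v=V(J)-V(J')\ge0$ and $\alpha=1-\eta_k(J)\in[\frac12,1]$. By the identity, the left side of (7) exceeds the right side by at most
$$\Lambda=\alpha(\lambda_{J'}-\lambda_J)-100v+21c_0\nu_k(J').$$

Suppose that the prepaid test passed. Put $j'=J'-1$ and $W=\sum_{J\le j<J'}b_j$. The proposal rule and the test give
$$2e_{j'}<\|\hat\Delta_{j'}\|_2\le2^{-j'u}+e_{j'}.$$
Hence $e_j\le e_{j'}<2^{-j'u}\le2^{-ju}$ for all $j\le j'$. It follows that $b_j\le\|\hat\Delta_j\|_2+e_j\le3\cdot2^{-ju}$ for these $j$, so $v\ge W/3$. We also have $W\ge b_{j'}>e_{j'}\ge c_0\nu_k(J')/\sqrt2$, and (3) gives $\lambda_{J'}-\lambda_J\le W$. Thus
$$\Lambda\le W-\tfrac{100}3W+30W\le0 .$$

Suppose instead that the certified test passed. Put $\delta=\|\Pi f_{J'}-\Pi f_J\|_1$ and $\sigma=\sigma_k(J')\le z$. On $E_k$,
$$|\hat\delta-\delta|\le2\sigma,\qquad|\hat v-v|\le\sigma,\qquad\lambda_{J'}\le\|f-f_{J'}\|_2\le z. \tag{8}$$
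Therefore $\delta+v\ge18z$. The triangle inequality gives $\lambda_J\ge\delta-\lambda_{J'}$, so
$$\Lambda\le2\lambda_{J'}-\tfrac12(\delta+v)+7\sigma\le2z-9z+7z=0 .$$
This proves (7).

*Step 4: combining the bounds.* Outside $E_k$, the left side of (7) exceeds the right side by at most $2$. This contributes at most $2/n\le2\varepsilon_k$ in expectation. Applying (5), (7), (6), and then (5) at stage $k-1$, we get
$$\begin{aligned}
\rho_k&\le\mathbb E\big[\Phi_k(J_{k-1})+3c_0\nu_k(J_{k-1})\big]+(C_2+2)\varepsilon_k\\
&\le\mathbb E\big[\Phi_{k-1}(J_{k-1})-3c_0\nu_{k-1}(J_{k-1})\big]-C_2\varepsilon_{k-1}\ \le\ \rho_{k-1}.\qquad∎
\end{aligned}$$

**Proof of Proposition 6.** If $k$ is the last completed stage, the total sample size is within a constant factor of $n=4^k$. It therefore suffices to bound the risk of each large stage. Fix $t\ge r$ with $t>0$, and fix $f\in\mathcal F_t$. Put
$$H=n^{1/(2t+1)},\qquad \psi=\sqrt{H/n}=H^{-t}.$$
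All implied constants below are independent of $f$ and $k$.

*The proposal.* On $E_k$, if $J'\ge1$, then
$$2^{-(J'-1)t}\ge b_{J'-1}>e_{J'-1}\ge\sqrt{2^{J'-1}/n}.$$
Hence $2^{J'}\le2H$, which also holds when $J'=0$. For large $k$ we have $2H\le n/k$, so on $E_k$ every $j\ge J'$ with $2^j\le H$ satisfies $b_j\le3e_j$. Since $\sum_{2^j\le H}e_j=O(\psi)$,
$$U:=\sum_{j\ge J'}b_j\le3\sum_{2^j\le H}e_j+\sum_{2^j>H}2^{-jt}=O(\psi).$$
Thus $\|f-\Pi\hat f_{J'}\|_1\le U+\sum_{j<J'}e_j=O(\psi)$ on $E_k$, and the complement of $E_k$ has probability at most $1/n$. The proposal rule does not involve $r$, so taking $r=0$ proves the last claim of the proposition.

*The retained resolution.* Now let $t$ lie in one of the two stated ranges. The resolution $J_k$ is either $J_{\rm init}$ or the proposal of some stage $i\le k$. That proposal satisfies $2^{J'}\le2H$ on $E_i$, and it always satisfies $2^{J'}\le4^i$. Therefore
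$$\mathbb E\nu_k(J_k)\le n^{-1/2}\Big(2^{J_{\rm init}/2}+\sqrt{2H}+\sum_{i\ge1}4^{-i}2^i\Big)=O(\psi).$$
Also, $\varepsilon_k\le\psi$ because $t\le2u$. By (5), it remains to show that $\lambda_{J_k}+V(J_k)=O(\psi)$ on $E_k$, since this quantity is at most $1$ elsewhere.

If $J_k\ge J'$, both terms are at most $U$. Otherwise $J_k=J<J'$, so the proposal was rejected. When $t\ge u$, the prepaid test always passes on $E_k$. A rejection therefore means that $t<u=2r$ and that the certified test failed.

In this case $\tau_k=O(\psi)$, so $z\le U+2\tau_k+\sigma_k(J')=O(\psi)$. The inequalities (8) hold whether or not the test passes, and they give $\delta+v\le24z$. Hence
$$\lambda_J+V(J)\le\lambda_{J'}+V(J')+\delta+v\le2U+24z=O(\psi).\qquad∎$$

**Proof of Theorem 4.** *Upper bounds.* Suppose that $S\le2u$, where $u=\max\{s,2r\}$. Each $t\in[s,S]$ either lies in $[u,2u]$ or satisfies $r\le t<u=2r$. Propositions 5 and 6 therefore give $c^*=1$.

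For any $S$, apply Theorem 2 to the estimator that returns the proposal. By Proposition 6, the result is $[s,S]$-adaptive, so $c^*\le2$.

*Lower bound.* Suppose that $S>2\max\{s,2r\}$, and fix an $[s,S]$-adaptive estimator. Choose $t$ and $r'$ with
$$\max\{s,2r\}<t<S/2,\qquad r<r'<t/2 .$$
Fix $p\in(0,\frac19)$ and an integer $\ell\ge t$, and use construction (1) with $g=1$.

There is a constant $C\ge1$, depending only on $\phi$ and $\ell$, such that the $\ell$th derivatives of $\mu$ and $f$ are bounded by $CaM^\ell$ and $CaN^\ell$, respectively. Parseval's identity gives
$$\|\Delta_j\mu\|_2\le Ca\min\{1,(M/2^j)^\ell\}\le Ca(M/2^j)^t,$$
and likewise $\|\Delta_jf\|_2\le Ca(N/2^j)^{r'}$.

Let $M=\lfloor(Ca)^{-1/t}\rfloor$, and let $N$ be the largest multiple of $M$ not exceeding $(Ca)^{-1/r'}$. For small $a$, every $\mu$ then lies in $\mathcal F_t$, and every $f$ lies in $\mathcal F_{r'}\subseteq\mathcal F_r$.

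Set $n=\lfloor\sqrt M/a^2\rfloor$ and $m=\lfloor\sqrt N/a^2\rfloor$. As $a\to0$, we have $n\to\infty$, $m/n\to\infty$, and
$$a\asymp n^{-2t/(4t+1)}\asymp m^{-2r'/(4r'+1)} .$$
Adaptivity at $S$ and at $t$ gives
$$R_n(1)=O(n^{-S/(2S+1)}),\qquad\max_\xi R_m(\mu)=O(m^{-t/(2t+1)}).$$
The function $x\mapsto x/(2x+1)$ is strictly increasing, and we have $S>2t$ and $t>2r'$. Both bounds are therefore $O(a^{1+\kappa})$ for some $\kappa>0$.

Choose $q$ with $(1+\kappa)(1-1/q)>1$. Then (2) holds for all small $a$, and Proposition 2 gives an $f\in\mathcal F_r$ with $R_m(f)>(2-9p)R_n(f)$. Since $p$ can be arbitrarily small and $n\to\infty$ as $a\to0$, every $c<2$ is violated at arbitrarily large sample sizes. ∎
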